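# Dual-Based Methods with a Fixed Inner Budget for Smooth Non-Convex plus Convex Problems: Generic Convergence and a Counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract**

A smooth non-convex function plus several convex non-smooth terms is often minimized by a proximal gradient method whose steps are approximated by a few warm-started dual iterations. We ask whether the number of these iterations can remain fixed. Assume that the smooth part has a Lipschitz gradient, that it and the norm of its gradient are coercive, and that the convex terms are Lipschitz and semi-algebraic. We prove that, for almost every linear term in the objective, a sufficiently large fixed number of plain dual steps gives convergence to a critical point from every starting point. With a sufficiently small constant step-size, one dual step suffices, and Davis–Yin splitting converges as well. The thresholds depend on the problem, but no rank condition or polyhedrality is needed. If the arguments of the convex terms are also shifted generically, a large fixed number of accelerated steps gives linear convergence, even without semi-algebraicity. Finally, we construct a strongly convex problem in this class on which every fixed inner budget has non-convergent runs.

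**Keywords:** non-convex optimization; nested algorithms; warm start; dual proximal gradient; three-operator splitting; generic convergence

## 1 Introduction

Many estimation tasks lead to the problem

$$\min_{x\in\mathbb R^n}\ \Phi(x)\equiv f(x)-c^Tx+\sum_{i=1}^N g_i(A_ix),\tag{1}$$

where $f$ is smooth and non-convex, and each $g_i$ is convex with a simple proximal mapping. Sums of Euclidean distances, isotropic total variation and overlapping group norms are typical non-smooth parts. The proximal mapping of the whole sum is usually unavailable, but its dual problem is well suited to first-order methods.

Gur, Amar and Sabach [13] use this observation in their FDLS algorithm for time-of-arrival localization and synchronization. Each outer iteration approximately minimizes a quadratic function plus a sum of norms. It does so by $m_k$ Accelerated Projected Gradient (APG) steps on the dual, started at the previous dual point. Their convergence theorem uses the exponential schedule $m_k=s+2^{\lfloor k/r\rfloor}-1$. In their experiments, however, $m_k$ never exceeds $s+1$. The method that is run has an essentially *fixed* budget.

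For convex problems, a nested primal-dual scheme with warm starts is known to converge with a fixed budget [7]. For non-convex problems, the existing theory follows two strategies. One lets the inner effort grow or the step-size vanish. The other keeps the parameters constant and assumes additional structure, such as polyhedrality or surjectivity of $x\mapsto(A_1x,\ldots,A_Nx)$. Both of these assumptions fail already for a sum of two Euclidean distances in the plane.

We show that such structure is unnecessary for almost every $c$. Our contributions hold under the smoothness, growth and Lipschitz conditions of Assumption 1 below.

1. If the $g_i$ are semi-algebraic, then for almost every $c$ a large enough fixed number of plain dual steps gives convergence from every starting point. So does a single dual step with a small enough constant step-size, and so does Davis–Yin splitting (Theorem 1). The $g_i$ and $A_i$ are not perturbed, and the multipliers need not be unique.

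2. For arbitrary convex Lipschitz $g_i$, almost every $c$ and almost every shift of the arguments of the $g_i$, a large enough fixed number of APG steps gives linear convergence (Theorem 2).

3. The exceptional set can be non-empty. On one strongly convex semi-algebraic problem, every fixed budget has non-convergent runs at every admissible step-size. With plain dual steps, every run that starts away from the minimizer fails to converge (Theorem 3).

These results concern the dual mechanism of FDLS in the setting of Problem (1). They do not apply verbatim to FDLS itself, whose objective also has concave kinks.

Section 2 sets up the problem and Section 3 presents the algorithm. Section 4 contains the convergence results, Section 5 discusses existing work, and Section 6 gives the counterexample.

## 2 Problem Formulation

Let $A\in\mathbb R^{d\times n}$ stack the matrices $A_i$, and let $g$ be the separable sum of the $g_i$. We write $h(x)\equiv f(x)-c^Tx$ and $G(x)\equiv g(Ax)$, so that $\Phi=h+G$.

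**Assumption 1.**

(i) The gradient of $f$ is $L$-Lipschitz, where $L\ge1$.

(ii) $f(x)\to\infty$ and $\|\nabla f(x)\|\to\infty$ as $\|x\|\to\infty$.

(iii) The function $g\colon\mathbb R^d\to\mathbb R$ is convex and $R$-Lipschitz.

By (iii), the domain of the conjugate $g^*$ lies in the ball of radius $R$. A point $x$ is *critical* if there is $y$ with

$$\nabla h(x)+A^Ty=0,\qquad y\in\partial g(Ax).\tag{2}$$

Dual methods satisfy these relations only approximately. We call $(x,y,b)$ an *admissible triple* if $y\in\partial g(Ax+b)$. Its two residuals are $b$ and

$$q\equiv\nabla h(x)+A^Ty.$$

For such a triple and $\lambda>0$, the error relative to an exact proximal step is

$$e_\lambda(x,y)\equiv\operatorname{prox}_{\lambda G}(x+\lambda A^Ty)-x.$$

Writing $e=e_\lambda(x,y)$, we have $e=\lambda A^T(y-y')$ for some $y'\in\partial g(Ax+Ae)$. Monotonicity of $\partial g$ gives $\langle y-y',b-Ae\rangle\ge0$, and hence

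$$\|e_\lambda(x,y)\|^2\le2R\lambda\|b\|.\tag{3}$$

Thus the error may be of order $\sqrt{\|b\|}$. A fixed budget will require an error of order $\|b\|$ near the critical points.

## 3 The Fixed-Budget Dual Algorithm

Throughout, the step-size satisfies $0<\alpha\le1/(2L)$.

### 3.1 The Dual Sub-Problem

Given $x^k$, set $u^k\equiv x^k-\alpha\nabla h(x^k)$. The exact proximal gradient step is $\bar x^k\equiv\operatorname{prox}_{\alpha G}(u^k)$. Its dual objective and primal-dual relation are

$$D_k(y)\equiv g^*(y)+\frac1{2\alpha}\|u^k-\alpha A^Ty\|^2,\qquad x_k(y)\equiv u^k-\alpha A^Ty.$$

Every minimizer $\bar y$ of $D_k$ satisfies $x_k(\bar y)=\bar x^k$ and $\bar y\in\partial g(A\bar x^k)$. Moreover, for $x=x_k(y)$,

$$\|x-\bar x^k\|^2\le2\alpha\big(D_k(y)-\min D_k\big),\qquad\|\nabla h(x)+A^Ty\|\le\frac3{2\alpha}\|x-x^k\|.\tag{4}$$

The first inequality follows by expanding the quadratic part of $D_k$ at $\bar y$. The second follows from $A^Ty=(x^k-x)/\alpha-\nabla h(x^k)$.

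The next lemma, proved in Appendix A, is the source of the improvement over (3). It holds at the prescribed point $b=0$, however degenerate the dual problem is there.

**Lemma 1.** *Let $g$ be convex, Lipschitz and semi-algebraic, let $A$ be any matrix, and define*

$$J(z,b)\equiv\operatorname*{argmin}_x\Big\{g(Ax+b)+\tfrac12\|x-z\|^2\Big\},\qquad\kappa(z)\equiv\sup_{b\ne0}\frac{\|J(z,b)-J(z,0)\|}{\|b\|}.$$

*Then $\kappa$ is finite and continuous on an open set $U\subseteq\mathbb R^n$ whose complement has measure zero.*

### 3.2 Explicit Updates

For Algorithm 1 we rescale $A$ and $g$ so that $\|A\|\le1$, and we set $M\equiv I-AA^T$. This matrix is positive semi-definite and has norm at most one.

The inner loop makes $m_a$ accelerated steps followed by $m_p$ plain steps, where $m\equiv m_a+m_p\ge1$. Let $\tau_1=1$ and $\tau_{j+1}=(1+\sqrt{1+4\tau_j^2})/2$. The extrapolation weights are $\beta_j=(\tau_j-1)/\tau_{j+1}$ for $j<m_a$, and $\beta_j=0$ otherwise.

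> **Algorithm 1** FBD (Fixed-Budget Dual)
>
> 1. **Initialization:** Choose any $x^0\in\mathbb R^n$ and $y^0\in\mathbb R^d$.
> 2. **For** $k\ge0$:
>    - Set $\zeta^0=\xi^0=y^k$.
>    - For $j=1,\ldots,m$, set $\zeta^j=\operatorname{prox}_{g^*/\alpha}(M\xi^{j-1}+Au^k/\alpha)$ and $\xi^j=\zeta^j+\beta_j(\zeta^j-\zeta^{j-1})$.
>    - Set $y^{k+1}=\zeta^m$ and $x^{k+1}=x_k(y^{k+1})$.

The optimality condition of an inner step states that

$$\big(x_k(\zeta^j),\ \zeta^j,\ \alpha M(\xi^{j-1}-\zeta^j)\big)\ \text{ is admissible.}\tag{5}$$

For $j=m$ we denote this triple by $(x^{k+1},y^{k+1},b^{k+1})$. The proximal gradient inequality [2, Lemma 2.3] gives

$$D_k(\zeta^j)+\tfrac\alpha2\|\zeta^j-\zeta^{j-1}\|^2\le D_k(\zeta^{j-1})+\tfrac\alpha2\|\xi^{j-1}-\zeta^{j-1}\|^2.$$

Summing over $j$, we obtain

$$D_k(y^k)-D_k(y^{k+1})\ge\frac\alpha2\sum_{j=1}^m(1-\beta_j^2)\|\zeta^j-\zeta^{j-1}\|^2.\tag{6}$$

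*Remark 1.* (i) For $m_p=0$, the inner loop is the warm-started APG used in FDLS. For $m_a=0$ and $m_p=1$, FBD is the primal-dual method of [10, 15], known as PAPC.

(ii) Let $N=2$ and $A_1=A_2=I$, without rescaling. One sweep of block minimization of $D_k$ reads

$$y_2^{k+1}=\operatorname{prox}_{g_2^*/\alpha}\Big(\frac{u^k}\alpha-y_1^k\Big),\quad y_1^{k+1}=\operatorname{prox}_{g_1^*/\alpha}\Big(\frac{u^k}\alpha-y_2^{k+1}\Big),\quad x^{k+1}=x_k(y^{k+1}).\tag{7}$$

For $k\ge1$, this is Davis–Yin splitting [9] with governing sequence $x^k+\alpha y_1^k$. None of our lemmas or propositions uses $\|A\|\le1$.

**Lemma 2.** *Under Assumption 1 there is a compact set $X$, independent of $\alpha$, that is invariant under every map $x\mapsto x-\alpha(\nabla h(x)+A^Ty)$ with $\|y\|\le R$. Every sequence generated by such maps eventually enters $X$.*

*Proof.* Let $R'=\|A\|R+\|c\|$. By the descent lemma, the image $x^+$ of $x$ satisfies

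$$f(x^+)\le f(x)-\tfrac\alpha2\big(\|\nabla f(x)\|^2-R'^2\big).$$

Outside the compact set $S=\{\|\nabla f\|\le R'+1\}$, the value of $f$ drops by at least $\alpha/2$. Hence every sequence visits $S$, and we can take $X=\{f\le\max_Sf+R'^2\}$. □

## 4 Convergence Analysis

The following theorem is our main result.

**Theorem 1.** *Let Assumption 1 hold and let $g$ be semi-algebraic. For Lebesgue almost every $c\in\mathbb R^n$ there exist $m_0\in\mathbb N$ and $\alpha_0>0$ with the following property. In each of the cases*

*(i) FBD with $m_p\ge m_0$, any $m_a\ge0$ and any $\alpha\le1/(2L)$,*

*(ii) FBD with $m_a=0$, $m_p=1$ and $\alpha\le\alpha_0$,*

*(iii) the Davis–Yin iteration (7) with $\alpha\le\alpha_0$,*

*and from every starting point, $\{x^k\}_{k\ge0}$ converges to a critical point $x^*$ of Problem (1), and $\sum_k\|x^k-x^*\|^2<\infty$.*

The proof uses three propositions, which are proved in Appendix B. They require only items (i) and (iii) of Assumption 1.

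We set $v^k\equiv(x^{k+1}-x^k)/\alpha$. We write $a_k\lesssim a_k'$ if the partial sums of $a_k-a_k'$, taken from some index on, are bounded above. The bound may depend on the run, and no multiplicative constant is hidden in this notation. Shifting the index of a bounded sequence does not affect the relation. If $a_k\ge0$ and $a_k\lesssim\theta a_k$ with $\theta<1$, then $\sum_ka_k<\infty$.

**Proposition 1** (Generic error bound)**.** *Let $g$ be semi-algebraic. For almost every $c$, each compact set $X$ contains finitely many critical points, and the admissible triples with $x\in X$ satisfy the following.*

*(i) For every $\varepsilon>0$ there is $C_\varepsilon>0$ such that*

$$\|e_\lambda(x,y)\|\le\varepsilon\lambda\|q\|+C_\varepsilon\|b\|\qquad\text{for all }\lambda\in(0,1].$$

*(ii) There are $\delta,C>0$ such that, if $\|q\|,\|b\|\le\delta$, then $x$ is within $C(\|q\|+\|b\|)$ of a critical point in $X$.*

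Let $E$ denote the forward-backward envelope [19],

$$E(x)\equiv\min_z\Big\{h(x)+\langle\nabla h(x),z-x\rangle+\tfrac1{2\alpha}\|z-x\|^2+G(z)\Big\},$$

which is a continuous function.

**Proposition 2** (Primal decrease and dual progress)**.** *Let $\{(x^k,y^k)\}$ be bounded, with $y^{k+1}\in\operatorname{dom}g^*$ and $x^{k+1}=x_k(y^{k+1})$. Then*

$$E(x^{k+1})-E(x^k)\le-\frac1{4\alpha}\|\bar x^k-x^k\|^2+\frac3{4\alpha}\|\bar x^k-x^{k+1}\|^2,\tag{8}$$

$$D_k(y^k)-D_k(y^{k+1})\lesssim2\alpha\|v^k\|^2.\tag{9}$$

Inequality (9) expresses the benefit of the warm start: the total progress of all inner loops is bounded by the motion of the outer loop.

**Proposition 3** (Criterion for small step-sizes)**.** *Let $g$, $c$ and $X$ be as in Proposition 1. There is $\alpha_0>0$ such that the following holds for $\alpha\le\alpha_0$. Let $(x^k,\hat y^k,b^k)$ be bounded admissible triples with $x^k\in X$. Set $w^k=A^T\hat y^k$, $\Delta w^k=w^{k+1}-w^k$ and $\sigma_k=\|q^k\|+\|b^k\|/\alpha$. Suppose that*

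*(a) $\langle\nabla h(x^k)+w^{k+1},v^k\rangle\le-\frac12\|v^k\|^2+\frac12\|\Delta w^k\|^2$,*

*(b) $\sigma_k^2\lesssim40\|v^k\|^2$,*

*(c) $\|\Delta w^k\|^2\lesssim13\alpha L\|v^k\|^2$.*

*Then $\sum_k(\|v^k\|^2+\sigma_k^2)<\infty$.*

*Proof of Theorem 1.* Fix $c$ as in Proposition 1 and $X$ as in Lemma 2. After discarding finitely many iterations, we have $x^k\in X$ and $y^k\in\operatorname{dom}g^*$.

It suffices to find admissible triples with first component $x^k$ for which $v^k$, $q^k$ and $b^k$ are square summable. Indeed, Proposition 1(ii) then shows that the distance from $x^k$ to a finite set of critical points is square summable. Since $x^{k+1}-x^k\to0$, the nearest point of this set is eventually constant.

*Case (i).* The plain steps iterate one non-expansive map, so their lengths do not increase. By (5), the last of them has length at least $\|b^{k+1}\|/\alpha$. Therefore (6) and (9) give

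$$m_p\|b^{k+1}/\alpha\|^2\lesssim4\|v^k\|^2.\tag{10}$$

Let $e^k=\bar x^k-x^{k+1}=e_\alpha(x^{k+1},y^{k+1})$. By (4), $\|q^{k+1}\|\le\frac32\|v^k\|$. Proposition 1(i) with $\varepsilon=1/12$ and $C=C_\varepsilon$ yields

$$\|e^k/\alpha\|\le\tfrac18\|v^k\|+C\|b^{k+1}/\alpha\|.$$

Since $\|\bar x^k-x^k\|^2\ge\frac12\alpha^2\|v^k\|^2-\|e^k\|^2$, summing (8) gives

$$\frac18\|v^k\|^2\lesssim\|e^k/\alpha\|^2\lesssim\Big(\frac1{32}+\frac{8C^2}{m_p}\Big)\|v^k\|^2.$$

For $m_p\ge128C^2$ the last coefficient is at most $3/32$. Hence $v^k$ is square summable, and so are $q^k$ and $b^k$.

*Case (ii).* We apply Proposition 3 with $\hat y^k=y^k$. Condition (a) holds because $\nabla h(x^k)+w^{k+1}=-v^k$. Condition (b) follows from (4) and (10).

For (c), set $p^k=y^{k+1}-y^k$, so that $b^{k+1}=-\alpha Mp^k$. Monotonicity of $\partial g$ gives $\langle p^k,Av^k-M(p^k-p^{k-1})\rangle\ge0$. Also,

$$A^Tp^k=\Delta w^k=-(v^k-v^{k-1})-\big(\nabla h(x^k)-\nabla h(x^{k-1})\big).\tag{11}$$

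Together these imply

$$\langle v^k,v^k-v^{k-1}\rangle+\langle p^k,M(p^k-p^{k-1})\rangle\le\alpha L\|v^k\|\|v^{k-1}\|.$$

We apply $2\langle a,a-a'\rangle=\|a\|^2-\|a'\|^2+\|a-a'\|^2$ to both terms, using the semi-norm of $M$ for the second. Telescoping gives $\|v^k-v^{k-1}\|^2\lesssim2\alpha L\|v^k\|^2$. By (11), $\|\Delta w^k\|^2\lesssim5\alpha L\|v^k\|^2$.

*Case (iii).* Now set $p^k=y_1^{k+1}-y_1^k$ and

$$\nu^k\equiv v^k+p^k=-\big(\nabla h(x^k)+y_1^k+y_2^{k+1}\big).$$

The optimality conditions in (7) read $y_1^k\in\partial g_1(x^k)$ and $y_2^{k+1}\in\partial g_2(x^k+\alpha\nu^k)$. Thus $\hat y^k=(y_1^k,y_2^{k+1})$ and $b^k=(0,\alpha\nu^k)$ define admissible triples, with $q^k=-\nu^k$.

Monotonicity of $\partial g_1$ gives $\langle p^k,v^k\rangle\ge0$. Since $\nabla h(x^k)+w^{k+1}=-\nu^k+\Delta w^k$, condition (a) follows.

The function $D_k$ is $\alpha$-strongly convex in each block, so the sweep decreases it by at least $\frac\alpha2\|p^k\|^2$. By (9), $\|p^k\|^2\lesssim4\|v^k\|^2$. Hence $\sigma_k^2=4\|\nu^k\|^2\lesssim40\|v^k\|^2$, which is (b).

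Finally, let $\gamma^k=\nabla h(x^{k+1})-\nabla h(x^k)$ and $\Delta\nu^k=\nu^{k+1}-\nu^k$. Monotonicity of $\partial g_2$ gives $\langle\Delta\nu^k+\gamma^k+p^k,\,v^k+\Delta\nu^k\rangle\le0$. Dropping the term $\langle p^k,v^k\rangle\ge0$, we get

$$\langle\Delta\nu^k,\nu^{k+1}\rangle\le\alpha L\|v^k\|\big(\|v^k\|+\|\Delta\nu^k\|\big)\le\tfrac32\alpha L\|v^k\|^2+\tfrac14\|\Delta\nu^k\|^2.$$

Telescoping as before yields $\|\Delta\nu^k\|^2\lesssim6\alpha L\|v^k\|^2$. Since $\Delta w^k=-\Delta\nu^k-\gamma^k$, condition (c) follows. □

The theorem extends to constraints and to non-coercive functions, at the price of a boundedness assumption.

**Corollary 1.** *Let Assumption 1(i) hold, and let $g$ be proper, closed, convex and semi-algebraic. For almost every $c$ and every $K\in\mathbb N$ there exist $m_0$ and $\alpha_0$ such that, in cases (i)–(iii), the conclusion of Theorem 1 holds for every run whose iterates $x^k$, $y^k$ and $\zeta^j$ have $\ell_\infty$-norm at most $K$.*

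*Proof.* Suppose such a run exists, and add to $g^*$ the indicator of $[-K-1,K+1]^d$. The corresponding function $g_K$ is convex, Lipschitz and semi-algebraic, it has the same block structure, and the run is unchanged. The proof above applies with $X=[-K,K]^n$. Cluster points of the multipliers lie in the interior of the box, so (2) holds for $g$ itself. The union over $K$ of the exceptional sets has measure zero. □

If the shifts are generic too, we can use APG alone and drop semi-algebraicity. The proof is in Appendix C.

**Theorem 2.** *Let Assumption 1 hold, and replace $g$ by $g(\cdot+a)$. For almost every $(c,a)\in\mathbb R^n\times\mathbb R^d$ and every $\alpha\le1/(2L)$ there is $m_1$ such that, for $m_a\ge m_1$ and $m_p=0$, every sequence $\{(x^k,y^k)\}_{k\ge0}$ generated by FBD converges R-linearly to a solution of (2).*

## 5 Existing Work

The closest results fall into four groups.

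**Growing or adaptive inner effort.** The analyses in [13, 14] use increasing inner budgets, and [17] requires errors that decay at a prescribed rate. In [5], inexact steps are accepted by accuracy tests and analyzed through the forward-backward envelope. Our inequality (8) is of the same type. The fixed-budget theorem of Chen and Loris [7] requires $f$ to be convex.

**Vanishing parameters.** Davis–Yin splitting with a non-convex smooth term is studied in [22], with a step-size tied to the number of iterations. Atenas and Solodov [1] treat Davis–Yin and primal-dual methods for locally Lipschitz, Clarke regular terms. They show that bounded iterates accumulate at stationary points when the step-sizes vanish. Tao [18] proves convergence of the whole sequence for full splitting with a decreasing smoothing parameter.

**Constant parameters under structural assumptions.** Convergence is known for proximal ADMM when $A$ is surjective [6], and for three-operator splitting when one of the two proximal terms is smooth [3]. Zhang and Luo [23] obtain a single-loop method for polyhedral constraints from a dual error bound, and [24] treats convex constraints under a regularity assumption. We took from [23] the idea of combining a primal merit function with the dual function. To our knowledge, Theorem 1 is the first convergence result with constant parameters that allows an arbitrary matrix $A$ and arbitrary convex Lipschitz semi-algebraic terms.

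**Generic regularity.** Applying Sard-type theorems to the Minty parametrization of a sub-differential is a known technique [11], which we use in Proposition 1 and Theorem 2. Lemma 1 is closely related to the projection formulas that [4, 8] derive from Verdier stratifications [21]. We prove it directly, and use it to compare primal errors with dual residuals.

## 6 A Problem on Which Every Fixed Budget Fails

Let $n=1$, $A=(1,0)^T$ and $c=0$. Then $M=\operatorname{diag}(0,1)$, so an iteration of FBD depends only on the *state* $(x^k,s^k)$, where $s^k$ is the second coordinate of $y^k$.

**Theorem 3.** *There are semi-algebraic functions $f$ and $g$ satisfying Assumption 1, for which $\Phi$ is strongly convex with minimizer $0$, such that the following holds for every $\alpha\le1/(2L)$ and every fixed budget $(m_a,m_p)$.*

*(i) The sequence $\{x^k\}_{k\ge0}$ converges only if $(x^k,s^k)=(0,0)$ for some $k$.*

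*(ii) Non-convergent runs start arbitrarily close to $(0,0)$.*

*(iii) If $m_a=0$, then $\{x^k\}_{k\ge0}$ fails to converge whenever $(x^0,s^0)\ne(0,0)$.*

In the example, $G$ outweighs the negative curvature of $f$ only after the dual coordinate $s$ has adjusted. This adjustment becomes arbitrarily slow near the solution.

To construct it, take a rational $\eta\in(0,1/160]$, let $p=2/(1-\eta)$, and define on $\mathbb R^2$

$$\rho(a,s)=\big(a^2+|s|^p\big)^{1/2},\qquad t(a,s)=s\rho^\eta,\qquad H(a,s)=a^2-\tfrac12(a-t)^2.$$

Under the scaling $(a,s)\mapsto(\lambda a,\lambda^{1-\eta}s)$, the functions $\rho$ and $t$ have degree one and $H$ has degree two. The function $H$ is $C^1$ on $\mathbb R^2$ and $C^2$ away from the origin. With subscripts denoting partial derivatives, we have away from the origin

$$|t|\le\rho\le|a|+|t|,\qquad|t_a|\le\eta,\qquad\rho^\eta\le t_s\le2\rho^\eta,\qquad|\rho_a|\le1,\qquad|\rho_s|\le2\rho^\eta,\tag{12}$$

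$$H_a=a+t+(a-t)t_a,\qquad H_s=(a-t)t_s.\tag{13}$$

On the curve $\rho=1$, the first and second derivatives of $\rho^\eta$ are uniformly $O(\eta)$. There, the Hessian of $H$ differs by $O(\eta)$ from that of $a^2-\frac12(a-s)^2$. By scaling, we can fix $\eta$ so small that, away from the origin,

$$\tfrac34\le H_{aa}\le\tfrac54,\qquad|H_{as}|\le2\rho^\eta,\qquad H_{ss}<0.\tag{14}$$

Now let $g_0(a,b)=\max_s\{H(a,s)+bs\}$. This function is finite, convex and semi-algebraic. The maximizer is unique, so $g_0$ is differentiable, and

$$\nabla g_0(a,b)=(y_1,s)\iff y_1=H_a(a,s)\ \text{ and }\ b=-H_s(a,s).\tag{15}$$

In particular, $\nabla g_0$ vanishes exactly at the origin. Since $t(a,\cdot)$ is onto, $g_0(a,0)=a^2$. The conjugate $g_0^*(y_1,s)=\max_a\{y_1a-H(a,s)\}$ is finite by (14).

Define $g$ by adding to $g_0^*$ the indicator of the unit ball. Then $g$ is $1$-Lipschitz and agrees with $g_0$ near the origin, so $G(x)=x^2$ on some interval $[-r_0,r_0]$. Finally, set

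$$f(x)=-\tfrac34x^2+\tfrac32\max\{|x|-r_0,0\}^2.$$

Assumption 1 holds with $L=3/2$. The function $\Phi$ equals $x^2/4$ on $[-r_0,r_0]$ and is strongly convex on $\mathbb R$. The behavior of FBD on this problem is analyzed in Appendix D.

## 7 Conclusion

Under Assumption 1, with semi-algebraic convex terms, a warm-started dual method needs neither a growing inner budget nor a vanishing step-size for almost every linear term. Some exceptional problems do defeat every fixed budget of FBD. Our thresholds depend on the error bound constants of the instance, and we do not provide a way to compute them. Objectives with concave kinks, such as the one in [13], remain to be treated.

## A Proof of Lemma 1

We use the following standard facts [20].

- Sets and functions defined by first-order formulas from semi-algebraic data are semi-algebraic.
- A semi-algebraic family of non-empty sets has a semi-algebraic selection.
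- In a semi-algebraic family of functions of one variable, each member is $C^1$ and monotone on each interval of a finite partition, end points excluded. The number of intervals is bounded over the family.
- A semi-algebraic function defined almost everywhere on $\mathbb R^n$ is continuous on an open set of full measure.

*Proof.* Let $V(z,b)$ be the optimal value in the definition of $J(z,b)$. It is $R$-Lipschitz in $b$, and $\nabla_zV(z,b)=z-J(z,b)$. Fix a coordinate $i$, and for $t>0$ let

$$\omega_i(z,t)=\max_{\|b\|\le t}|J_i(z,b)-J_i(z,0)|.$$

Choose a semi-algebraic maximizer $B(z,t)$ and set $\varphi(z,t)=V(z,B(z,t))-V(z,0)$. Then $\|B\|\le t$ and $|\varphi|\le Rt$.

Fix $t$ and all coordinates of $z$ except $z_i$. Up to finitely many points, the line splits into at most $N_0$ intervals on which $\varphi$ and all components of $B$ are $C^1$ and monotone. The number $N_0$ does not depend on the fixed variables.

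We differentiate $\varphi$ in $z_i$ on these intervals. Varying $z$ with $B$ frozen contributes $J_i(z,0)-J_i(z,B)$. Varying $B$ contributes at most $R\|\partial_iB\|$ in absolute value. Hence

$$\omega_i(z,t)\le|\partial_i\varphi(z,t)|+R\|\partial_iB(z,t)\|.$$

On each interval, the variation of $\varphi$ is at most $2Rt$ and that of each component of $B$ is at most $2t$. Therefore

$$\int_{\mathbb R}\frac{\omega_i(z,t)}t\,dz_i\le2N_0R(d+1).$$

So the integral of $\omega_i(\cdot,t)/t$ over any cube is bounded independently of $t$. For each $z$, this ratio is semi-algebraic in $t$ and thus has a limit in $[0,\infty]$ as $t\downarrow0$. By Fatou's lemma, the limit is finite for almost every $z$.

This holds for every $i$. In addition, (3) with $\lambda=1$ gives $\|J(z,b)-J(z,0)\|^2\le2R\|b\|$, which controls the ratio in $\kappa$ when $b$ is bounded away from zero. Thus $\kappa$ is finite almost everywhere. Since it is semi-algebraic, the result follows. □

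## B Proofs of Propositions 1, 2 and 3

A Lipschitz map $\Theta$ from a Euclidean space to itself is differentiable almost everywhere, and $\operatorname{vol}\Theta(S)\le\int_S|\det\Theta'|$ for measurable $S$ [12, Chapter 3]. This has the following consequence.

**Lemma A.** *Let $\Theta$ be such a map and let $U$ have full measure. For almost every $c$, each solution $z^*$ of $\Theta(z)=c$ lies in $U$, and $\Theta'(z^*)$ exists and is invertible. In particular, $\|z-z^*\|\le C\|\Theta(z)-c\|$ near $z^*$ for some $C$.*

*Proof of Proposition 1.* Apply Lemma A to the set $U$ of Lemma 1 and the map

$$\Theta(z)=\nabla f(J(z,0))+z-J(z,0).$$

If $(x^*,y^*)$ solves (2), then $z^*=x^*+A^Ty^*$ satisfies $J(z^*,0)=x^*$ and $\Theta(z^*)=c$. The points $z^*$ arising from $x^*\in X$ form a compact set of isolated points, so there are finitely many. Choose neighborhoods of them on which $\kappa\le\bar\kappa$ and the bound of Lemma A holds.

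Since $\partial g$ is bounded and has a closed graph, there is $\delta>0$ such that $z=x+A^Ty$ lies in one of these neighborhoods whenever $x\in X$ and $\|q\|,\|b\|\le\delta$. For such a triple, $x=J(z,b)$, and $\tilde x=J(z,0)$ satisfies $\|\tilde x-x\|\le\bar\kappa\|b\|$. Consequently,

$$\|\Theta(z)-c\|\le\|q\|+(L+1)\bar\kappa\|b\|,\qquad\|x-x^*\|\le\bar\kappa\|b\|+\|z-z^*\|.$$

This proves (ii).

For (i), consider first the same triples. Since $z-\tilde x\in\partial G(\tilde x)$, we have $\tilde x=\operatorname{prox}_{\lambda G}(\tilde x+\lambda(z-\tilde x))$. The argument of this proximal mapping differs from $x+\lambda A^Ty$ by $(1-\lambda)(\tilde x-x)$. Non-expansiveness gives $\|e_\lambda(x,y)\|\le2\bar\kappa\|b\|$.

The other triples are covered by (3). If $\|b\|>\delta$, then $\|e_\lambda\|\le\sqrt{2R/\delta}\,\|b\|$. If $\|q\|>\delta$, then

$$\|e_\lambda\|\le\sqrt{2R\lambda\|b\|}\le\varepsilon\delta\lambda+\frac{R}{2\varepsilon\delta}\|b\|\le\varepsilon\lambda\|q\|+\frac{R}{2\varepsilon\delta}\|b\|.\qquad\square$$

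*Proof of Proposition 2.* The function minimized in the definition of $E(x)$ lies between $\Phi(z)+\frac1{4\alpha}\|z-x\|^2$ and $\Phi(z)+\frac3{4\alpha}\|z-x\|^2$. Take $z=\bar x^k$. Using the lower bound at $x=x^k$ and the upper bound at $x=x^{k+1}$ gives (8).

For (9), define

$$\mathcal L(x,y)=h(x)+\langle y,Ax\rangle-g^*(y)-\tfrac\alpha2\|\nabla h(x)+A^Ty\|^2.$$

The sum $\mathcal L(x^k,y)+D_k(y)$ does not depend on $y$. Hence replacing $y^k$ by $y^{k+1}$ increases $\mathcal L(x^k,\cdot)$ by exactly $D_k(y^k)-D_k(y^{k+1})$.

Next fix $y=y^{k+1}$, for which $\nabla h(x^k)+A^Ty=-v^k$, and replace $x^k$ by $x^{k+1}$. The first two terms of $\mathcal L$ together decrease by at most $\frac54\alpha\|v^k\|^2$. By (4), the last term decreases by at most $\frac58\alpha\|v^k\|^2$. Thus

$$D_k(y^k)-D_k(y^{k+1})\le\mathcal L(x^{k+1},y^{k+1})-\mathcal L(x^k,y^k)+2\alpha\|v^k\|^2.$$

Since $g^*\ge-g(0)$, the values $\mathcal L(x^k,y^k)$ are bounded above, and (9) follows. □

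*Proof of Proposition 3.* Let $\varepsilon=1/400$ and $C=C_\varepsilon$, and set

$$\Lambda=C/\varepsilon,\qquad\Gamma=\tfrac12(1+\Lambda+C^2/\varepsilon),\qquad\alpha_0=1/(104L\Gamma).$$

For $\alpha\le\alpha_0$ we have $\lambda\equiv\Lambda\alpha\le1$. By Proposition 1(i), the error $e^k=e_\lambda(x^k,\hat y^k)$ satisfies $\|e^k\|\le\alpha C\sigma_k$.

Let $G_\lambda$ be the Moreau envelope of $G$, and consider the bounded sequence

$$P_k=h(x^k)+G_\lambda(x^k+\lambda w^k)-\tfrac\lambda2\|w^k\|^2.$$

We have $\nabla G_\lambda(x^k+\lambda w^k)=w^k-e^k/\lambda$. The gradient inequality for $G_\lambda$ at index $k+1$ and the descent lemma for $h$ give

$$P_{k+1}-P_k\le\alpha\langle\nabla h(x^k)+w^{k+1},v^k\rangle+\tfrac\alpha4\|v^k\|^2+\tfrac\lambda2\|\Delta w^k\|^2-\langle e^{k+1},v^k/\Lambda+\Delta w^k\rangle.$$

The last term is at most $\alpha\sigma_{k+1}(\varepsilon\|v^k\|+C\|\Delta w^k\|)$. By (a) and Young's inequality,

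$$\frac{P_{k+1}-P_k}\alpha\le-\Big(\frac14-\frac\varepsilon2\Big)\|v^k\|^2+\varepsilon\sigma_{k+1}^2+\Gamma\|\Delta w^k\|^2.$$

Summing and using (b) and (c), we obtain

$$\tfrac14\|v^k\|^2\lesssim\big(\tfrac1{800}+\tfrac1{10}+\tfrac18\big)\|v^k\|^2.$$

The coefficient on the right is below $1/4$. Hence $v^k$ is square summable, and by (b) so is $\sigma_k$. □

## C Proof of Theorem 2

*Proof.* With $g$ denoting the unshifted function, apply Lemma A to

$$\Xi(x,\omega)=\big(\nabla f(x)+A^T\operatorname{prox}_{g^*}(\omega),\ \omega-\operatorname{prox}_{g^*}(\omega)-Ax\big).$$

If $(x,y,b)$ is admissible for the shifted problem, then $\omega=y+Ax+a+b$ satisfies $y=\operatorname{prox}_{g^*}(\omega)$ and $\Xi(x,\omega)=(c+q,a+b)$.

Let $\mathcal K$ be the solution set of (2) for the shifted problem. It is compact by Assumption 1. It is non-empty because the exact proximal gradient method has bounded iterates by Lemma 2. For almost every $(c,a)$, Lemma A and compactness show that $\mathcal K$ is finite and that

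$$\operatorname{dist}((x,y),\mathcal K)\le C(\|q\|+\|b\|)\tag{16}$$

for all admissible triples with $x$ in the set $X$ of Lemma 2. The multipliers of a critical point form a convex set, so distinct points of $\mathcal K$ have distinct first components. Below, constants may depend on $\alpha$, but not on $m=m_a$ or on the run.

Take $k\ge1$ with $x^k\in X$, let $\bar y^k$ minimize $D_k$, and set

$$r_k=\|\bar x^k-x^k\|,\qquad\delta_k=\operatorname{dist}((x^k,y^k),\mathcal K),\qquad\epsilon_k^2=D_k(y^{k+1})-\min D_k.$$

By (4) and (16), the pair $(\bar x^k,\bar y^k)$ is within $Cr_k$ of $\mathcal K$. If $\delta_k+r_k$ is small, this pair and $(x^k,y^k)$ have the same nearest point in $\mathcal K$. Otherwise we use $\|y^k-\bar y^k\|\le2R$. In both cases $\|y^k-\bar y^k\|\le C(\delta_k+r_k)$. The APG rate [2, Theorem 4.4] states that $\epsilon_k^2\le2\alpha\|y^k-\bar y^k\|^2/(m+1)^2$, so $\epsilon_k\le C(\delta_k+r_k)/m$.

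Let $y'$ be the result of one plain step from $y^{k+1}$. Then $\frac\alpha2\|y'-y^{k+1}\|^2\le\epsilon_k^2$. By (4) and (5), the triple associated with $y'$ has $\|q\|+\|b\|\le C(r_k+\epsilon_k)$, and its first component lies in $X$. Hence (16) gives $\delta_{k+1}\le C(r_k+\epsilon_k)$. Using (4) again, there is $C_1$ such that

$$\delta_{k+1}\le C_1r_k+\frac{C_1}m\delta_k,\qquad\|\bar x^k-x^{k+1}\|\le\frac{C_1}m(\delta_k+r_k).$$

For $m\ge2C_1$, the first inequality implies $\delta_{k+1}^2\le2C_1^2r_k^2+\delta_k^2/2$. Let $\gamma=1/(16\alpha C_1^2)$ and $W_k=E(x^k)+\gamma\delta_k^2$. By (8), for all sufficiently large $m$,

$$W_{k+1}-W_k\le-\frac{r_k^2}{16\alpha}-\frac\gamma4\delta_k^2.\tag{17}$$

Therefore $r_k$, $\delta_k$ and $x^{k+1}-x^k$ tend to zero, and the sequence converges to some $(x^*,y^*)\in\mathcal K$. Then $W_k$ decreases to $E(x^*)=\Phi(x^*)$.

Taking $z=x^*$ in the definition of $E$ gives $W_k-\Phi(x^*)\le(\frac3{4\alpha}+\gamma)\delta_k^2$ for large $k$. With (17), this shows that $W_k-\Phi(x^*)$ decays geometrically. So does $\delta_k^2$, because $\frac\gamma4\delta_k^2\le W_k-\Phi(x^*)$. □

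## D Proof of Theorem 3

Fix $\alpha\le1/3$ and the budget. An inner step is $\zeta^j=\operatorname{prox}_{g^*/\alpha}(u^k/\alpha,\xi_2^{j-1})$. In particular, the zero state is fixed.

*Step 1: if $x^k$ converges, then the state tends to zero.* In this case $u^k$ tends to some $\bar u$. On the unit ball, $D_k$ converges uniformly to the continuous dual objective $\bar D$ associated with $\bar u$. Let $T$ be the plain step for $\bar D$. Since $\beta_1=0$, (6) gives

$$\bar D(y^{k+1})\le\bar D(y^k)-\tfrac\alpha2\|Ty^k-y^k\|^2+o(1).$$

For each $\varepsilon>0$, the quantity $\|Ty-y\|$ is bounded away from zero on the compact part of the ball where $\bar D\ge\min\bar D+\varepsilon$. So for large $k$ the value drops by a fixed amount on this part, and it rises by at most $o(1)$ elsewhere. It follows that $\bar D(y^k)\to\min\bar D$.

The limit of $x^k$ is therefore $\operatorname{prox}_{\alpha G}(\bar u)$. It is a fixed point of the exact method, and thus equals $0$. Every cluster point of $y^k$ lies in $\partial g(0)=\{0\}$.

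*Step 2: one outer iteration near zero.* Let $(x,s)\ne(0,0)$ be a state and let $r=\rho(x,s)$. The symbols $O$ and $o$ refer to $r\to0$, uniformly over such states.

By non-expansiveness, all inner iterates tend to zero with $r$. We may therefore use (15), and also $f'(x)=-\frac32x$. Write $a_j=x_k(\zeta^j)$ and $s_j=\zeta_2^j$. With $s_{-1}=s_0=s$ and $\beta_0=0$, relation (5) becomes

$$a_j+\alpha H_a(a_j,s_j)=\big(1+\tfrac32\alpha\big)x,\qquad s_j-s_{j-1}=\beta_{j-1}(s_{j-1}-s_{j-2})+\frac{H_s(a_j,s_j)}\alpha.\tag{18}$$

The next state is $(x^+,s^+)=(a_m,s_m)$.

Let $S=\max_{0\le j\le m}|s_j|$. Since $H_a$ is increasing in $a$, the first equation gives $|a_j|=O(r+S^{1/(1-\eta)})$. Since $|H_s|\le4\rho^{1+\eta}$, the second gives

$$|s_j-s|=O\big(r^{1+\eta}+S^{(1+\eta)/(1-\eta)}\big).$$

We have $S\to0$ and $|s|\le r^{1-\eta}$, so $S=O(r^{1-\eta})$. Consequently $a_j=O(r)$ and $s_j-s=O(r^{1+\eta})$.

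By (12) and (14), replacing $(a_j,s_j)$ by $(a_j,s)$ changes each of $H_a$, $t$ and $\rho$ by $O(r^{1+2\eta})=o(r)$. Define $\psi(a,s)=\frac32a-H_a(a,s)$, so that $\frac14\le\psi_a\le\frac34$. The first equation in (18) and the mean value theorem now give

$$a_j-x=\theta_j\alpha\,\psi(x,s)+o(r),\qquad\theta_j\in[\tfrac12,1].\tag{19}$$

*Step 3: the origin repels.* Write $\psi$ and $t$ for the values at $(x,s)$, and $\psi^+$ and $r^+$ for the values of $\psi$ and $\rho$ at the next state.

Suppose first that $|\psi|\ge r/20$. By (19),

$$|\psi^+|\ge|\psi|+\tfrac14\theta_m\alpha|\psi|-o(r),\qquad r^+\le r+\theta_m\alpha|\psi|+o(r).$$

For small $r$ it follows that

$$|\psi^+|\ge|\psi|>0\qquad\text{and}\qquad|\psi^+|\ge r^+/20.\tag{20}$$

Suppose instead that $|\psi|<r/20$. By (12) and (13), $|x-2t|\le2|\psi|+4\eta r\le r/8$. Then $r\le|x|+|t|$ gives $|t|\ge7r/24$. Hence $s\ne0$ and $\operatorname{sign}(s)(x-t)\ge r/6$.

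By (19), $|a_j-x|\le r/60+o(r)$. So $a_j-t(a_j,s_j)$ differs from $x-t$ by at most $r/30+o(r)$, and it has the sign of $s$. By (13), every $H_s(a_j,s_j)$ has this sign. Since $\beta_j\ge0$, so does every increment in (18). Thus

$$|s^+|\ge|s|>0.\tag{21}$$

*Proof of (i).* Suppose that $x^k$ converges and that no state is zero. By Step 1, Step 3 applies to all large $k$. If its first case occurs once, then by (20) it persists, and $|\psi|$ stays bounded away from zero. Otherwise (21) keeps $|s^k|$ bounded away from zero. Both contradict Step 1.

*Proof of (ii).* By Step 3, there is an open neighborhood $\mathcal U$ of the origin in which no non-zero state is mapped to zero. Let $Z_k$ be the set of initial states that first reach zero at iteration $k$. For $k\ge1$, this means that state $k$ is zero and state $k-1$ lies outside $\mathcal U$. The iteration is continuous, so the sets $Z_k$ are closed and pairwise disjoint, and $Z_0=\{0\}$.

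By Sierpiński's theorem [16], a segment is not a countable union of disjoint closed sets of which at least two are non-empty. Hence every non-trivial segment issuing from the origin contains a state outside $\bigcup_kZ_k$. By (i), its run does not converge.

*Proof of (iii).* The origin is the unique minimizer of both $g$ and $g^*$. Suppose that $(a,b)\in\partial g^*(y_1,0)$ and $ay_1\le0$. The sub-gradient inequality gives $g^*(0)\ge g^*(y_1,0)$. Hence $y_1=0$, and then $(a,b)=(0,0)$.

Let $m_a=0$ and $(x^{k+1},s^{k+1})=(0,0)$. By (5),

$$\big(u^k-\alpha\zeta_1^j,\ \alpha(s_{j-1}-s_j)\big)\in\partial g^*(\zeta_1^j,s_j).$$

For $j=m$, the observation above gives $u^k=0$ and $s_{m-1}=0$. It then applies successively for $j=m-1,\ldots,1$, with $a=-\alpha\zeta_1^j$, and yields $s^k=0$. Since $x\mapsto x-\alpha f'(x)$ is injective, $u^k=0$ implies $x^k=0$. Thus only the zero state is mapped to zero, and (i) completes the proof. □
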